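# The Big-M Constant for Resource-Constrained Markov Decision Processes Is Essentially Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

When the actions of a Markov decision process (MDP) require indivisible resources, the standard mixed integer program links the policy to binary resource indicators through a big-M constant $X$, the largest expected length of a run. This constant can be exponential in the size $N$ of the MDP, and a fraction of order $1/X$ of a resource can then mislead the linear relaxation. We ask whether a better formulation avoids this, and show that no compact one does. There are MDPs with $X\ge 2^{N^{\Omega(1)}}$ on which every polynomial-size linear relaxation reports certain success using only $X^{-1+o(1)}$ units of resource outside a bundle whose true success probability is below 1%. The bound holds up to size $N^{o(\log N/\log\log N)}$, and for the class of MDPs that we construct it fails at size $N^{O(\log N)}$. For some $c>0$, even relaxations of size $2^{N^c}$ need an exponential constant. The results are unconditional and allow arbitrary auxiliary variables and real coefficients.

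## Introduction

We study how tightly a linear program can tie a policy to the resources that it requires. Dolgov and Durfee (2004) reduced joint resource allocation and planning to a mixed integer linear program (MILP). Their key constraint bounds the expected number of uses of a resource by $X$ times its binary indicator, where $X$ bounds the expected length of a run. The same device underlies later work on auctions and mission phasing (Dolgov & Durfee 2006; Wu & Durfee 2010). It is exact at integer points, but an indicator of order $1/X$ can pay for an action on which the whole mission depends.

The usual remedies are to tighten the constant, to add cutting planes, or to reformulate with more variables. Choosing a good constant for a *given* formulation is known to be hard in related settings (Kleinert *et al.* 2020; Savas *et al.* 2021). This leaves open whether some other small formulation has no need of a large constant.

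The closest earlier results come from complexity theory. Small monotone circuits yield small linear programs that separate accepted from rejected inputs, possibly by a tiny margin (de Oliveira Oliveira & Pudlák 2019; Hrubeš 2020). Göös *et al.* (2022) proved that low-degree Sherali–Adams refutations can require exponential coefficients. However, their result concerns one hierarchy, and their argument gains only a constant factor per copy of a large gadget. The standard transfers from that hierarchy to general linear programs (Chan *et al.* 2016; Kothari, Meka, & Raghavendra 2017; see also Part 2026) incur additive errors far larger than $1/X$. Sheshadri (2026) proved that certain functions have no small monotone linear programs at all when bit length is charged. Such bounds do not address our setting, where a small exact program exists and only its margin is in question.

The main contribution of this work is to show that the best constant available to polynomial-size formulations is $X^{1-o(1)}$ in the worst case. We also give a trade-off between size and constant for larger formulations. The proofs combine a transfer from Sherali–Adams that has no additive error with an amplification that loses almost nothing relative to the horizon.

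We first give an example, define the model, and establish two upper bounds. We then develop the proof method, prove the lower bounds, and discuss their limits.

### Motivating Example

A rover repeats an experiment until it succeeds, which happens with a small probability $\sigma$ per attempt. Before each attempt it takes one of two routes. The first always requires a winch, and the second requires it with probability $100\sigma$. Without a winch, the mission succeeds with probability at most $1/100$.

Because of the first route, the constant for the winch must be at least $1/\sigma$ if all policies are to remain feasible. On the second route the winch is used only 100 times in expectation. The relaxation therefore promises certain success with $\Delta=100\sigma$ winches.

Here one cut, which bounds the value by $1/100+\Delta$, repairs the formulation. Our question is whether polynomially many cuts and new variables always suffice.

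## The Model

A single agent is enough for our lower bounds, which therefore also apply to teams. A *mission* is a finite MDP with transition probabilities $p_{iaj}$, rewards $R_{ia}$, initial distribution $\alpha$, and a set $K$ of resources. We write $c_{ak}=1$ if action $a$ requires resource $k$, and $c_{ak}=0$ otherwise. A mission has size at most $N$ if it has at most $N$ states, $N$ actions, and $N$ resources. All logarithms are binary.

### Assumptions

Every policy is transient. Every state has an action *quit*, which needs no resources and ends the run without reward. All nonzero rewards equal 1 and are paid on steps that end the run, so the value of a policy is its probability of success.

For a bundle $B\subseteq K$, let $V(B)$ be the optimal value when only resources in $B$ may be used. Let $X$ be the maximum expected number of steps over all policies. This is the constant that Dolgov and Durfee compute by an auxiliary linear program.

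## Problem Description

Before supplies and capacities are imposed on the indicators $\Delta_k\in\{0,1\}$, the MILP of Dolgov and Durfee is, up to scaling,

$$
v=\sum_{i,a}R_{ia}x_{ia},\qquad \sum_a x_{ja}-\sum_{i,a}p_{iaj}x_{ia}=\alpha_j,\qquad \sum_{i,a}c_{ak}x_{ia}\le X\Delta_k,\qquad x\ge0. \tag{1}
$$

A large coefficient can be hidden in a chain of small ones, so we measure formulations geometrically.

A *relaxation of size $s$* is a set $Q\subseteq[0,1]^K\times\mathbb R$ of points $(\Delta,v)$ that contains $(\mathbf 1_B,V(B))$ for every $B$ and is the projection of a polyhedron with $s$ inequalities. Auxiliary variables and equations are not counted. The continuous relaxation of any MILP for $V$ is an example, with or without added cuts.

Write $\Delta(K\setminus B)=\sum_{k\notin B}\Delta_k$. The *effective big-M constant* of $Q$ is

$$
M(Q)=\sup\Big\{\frac1{\Delta(K\setminus B)}\ :\ B\subseteq K,\ (\Delta,v)\in Q,\ v\ge V(B)+\tfrac12\Big\},
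$$

where $1/0=\infty$. Thus $1/M(Q)$ is the least amount of additional resource for which $Q$ overstates the value of a bundle by $1/2$.

## Problem Properties

We first confirm that $M$ reflects the constant in (eq. 1).

**Proposition 1** *The relaxation of (eq. 1) has size $O(N^2)$ and $M\le2X$.*

**Proof:** A feasible $x$ is the occupancy measure of a stationary policy. This policy executes actions that are unavailable under $B$ at most $X\Delta(K\setminus B)$ times in expectation. Quitting at the first such action loses at most that much success probability. Hence $v\le V(B)+X\Delta(K\setminus B)$. ■

With no limit on size, cuts in the style of Laporte and Louveaux (1993) remove the dependence on $X$.

**Proposition 2** *The cuts $v\le V(B)+\Delta(K\setminus B)$, for $B\subseteq K$, define a relaxation with $M\le2$. If a point satisfies $v\ge V(B)+1/2$ and $\Delta(K\setminus B)\le1/(3N)$ for some unknown $B$, a violated cut can be found by solving one MDP.*

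**Proof:** The cuts are valid because $V$ is monotone and lies in $[0,1]$, and they imply $M\le2$. Given the point, let $B'=\{k:\Delta_k>1/(3N)\}$. Then $B'\subseteq B$ and $\Delta(K\setminus B')\le1/3$, so the cut for $B'$ is violated. ■

Any one badly misleading point is therefore easy to remove. We will show that no small program removes them all.

## Proof Method

### Retry Missions

Let $G$ be a directed graph with $n$ nodes in layers $0,\dots,D$ and a root $u_0$ in layer 0. The nodes of layer $D$ are *sinks*. Every other node $u$ has two distinct children $u',u''$ in the next layer. We also write $G$ for the node set.

The *retry mission* on $G$ with $m$ copies starts in a state called the *base* and has a *site* $(u,i)$ for each $u\in G$ and $i\in[m]$. Each of the following actions requires its own resource.

- For each $i$, an *entry* leads from the base to $(u_0,i)$.
- For each non-sink $u$ and all $i,i',i''$, a *fork* leads from $(u,i)$ to $(u',i')$ or $(u'',i'')$, with probability $1/2$ each.
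- For each sink $u$ and each $i$, an *exit* leads from $(u,i)$ to a test.

The test is a chain of $D+7$ fair coin tosses and needs no resources. The first tail returns the agent to the base. If all tosses are heads, the agent collects the reward. An action executed in a state for which it is not intended acts as quit.

A round from the base takes at most $2D+10$ steps. It ends the run with probability at least $2^{-D-7}$, with equality if the agent never quits. Hence

$$
2^D\le X\le(2D+10)2^{D+7}. \tag{2}
$$

We use two families of bundles. A *selection* $\xi\in[m]^G$ picks one copy of each node. Let $B_\xi$ contain the resources of the entry, forks, and exits that involve only selected sites. Then $V(B_\xi)=1$.

A *marking* $y\in\{0,1\}^{G\times[m]}$ marks a set of sites. Let $B_y$ contain all resources except those of entries to unmarked sites, forks from a marked site to two unmarked sites, and exits from marked sites. Under $B_y$, in each round the agent stays on marked sites until it quits with probability at least $2^{-D}$. There are thus at most $2^D$ rounds in expectation, and $V(B_y)\le2^{-7}$.

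Define $y(\xi)\in\{0,1\}^G$ by $y(\xi)_u=y_{u,\xi_u}$. Then $|B_\xi\setminus B_y|=f(y(\xi))$, where

$$
f(z)=(1-z_{u_0})+\sum_{u\text{ non-sink}}z_u(1-z_{u'})(1-z_{u''})+\sum_{u\text{ sink}}z_u .
$$

This function counts the violated clauses of the pebbling formula on $G$. The next step is the factorization argument of Yannakakis (1991).

**Lemma 1** *Let $Q$ be a relaxation of size $s$. Let $\tau$ be the minimum of $\Delta(K\setminus B_y)$ over all $y$ and all $(\Delta,1)\in Q$. Then $M(Q)\ge1/\tau$, and there are nonnegative functions $a_t,b_t$ with*

$$
f(y(\xi))=\tau+\sum_{t=1}^{s+1}a_t(\xi)b_t(y).
$$

**Proof:** The first claim follows from $V(B_y)\le2^{-7}$. Intersect the polyhedron defining $Q$ with $v=1$. By Farkas' lemma, on this set $\Delta(K\setminus B_y)-\tau$ is a nonnegative combination of the $s$ slacks and the constant 1. Evaluate this identity at a fixed point above $(\mathbf 1_{B_\xi},1)$. ■

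### From Relaxations to Pseudo-Measures

A *pattern* is a pair $(T,U)$ of disjoint node sets. Its size is $|T|+|U|$, and its indicator is $\prod_{u\in T}z_u\prod_{u\in U}(1-z_u)$. For a linear functional $\Phi$ on polynomials of degree at most $d$ on $\{0,1\}^G$, let $\Phi[T,U]$ be its value on this indicator.

We call $\Phi$ a *pseudo-measure of degree $d$* if $\Phi[T,U]\ge0$ for all patterns of size at most $d$. These are the unnormalized solutions of the Sherali–Adams hierarchy. We will show that each one gives an upper bound on $\tau$.

Fix an integer $\rho\ge3$. A distribution $\mu$ on selections is *spread with core* $\sigma\in[m]^I$, where $|I|\le\rho$, if

1. $\xi_I=\sigma$ with probability one;
2. $\Pr[\xi_J=\gamma]\le m^{-|J|/2}$ for all $J$ disjoint from $I$ and all $\gamma$;
3. $\mu(\xi)\le m^{\rho-n}$ for all $\xi$.

Decompositions into such distributions normally leave a remainder (Göös *et al.* 2016; Kothari, Meka, & Raghavendra 2017). A reweighting of the selections removes it.

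**Lemma 2** *Given at most $m^{\rho/2}/2$ nonnegative functions $a_t$ on selections, there is a distribution $\omega\le2m^{-n}$ such that every $\omega a_t$ is a nonnegative combination of spread distributions, with at most one for each core.*

**Proof:** Every set $Y$ of density at least $m^{-\rho/2}$ supports a spread distribution. To see this, take a maximal partial assignment $\sigma\in[m]^I$ with $\Pr_{\xi\in Y}[\xi_I=\sigma]\ge m^{-|I|/2}$. This probability is at most $m^{\rho/2-|I|}$, so $|I|\le\rho$. The members of $Y$ that extend $\sigma$ number at least $m^{n-\rho}$. The uniform distribution on them satisfies condition 2 by maximality.

The spread distributions with a given core form a polytope. They therefore generate a closed convex cone $\mathcal C$, and terms with the same core can be merged.

Suppose no suitable $\omega$ exists. Separate the compact convex set of tuples $(\omega a_t)_t$ from the product of copies of $\mathcal C$. This gives functions $\psi_t$, each with nonnegative expectation under every spread distribution, such that

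$$
\sum_t\sum_\xi\omega(\xi)a_t(\xi)\psi_t(\xi)<0\quad\text{for all distributions }\omega\le2m^{-n}.
$$

Each set $\{\psi_t<0\}$ supports no spread distribution, so its density is below $m^{-\rho/2}$. Hence all the $\psi_t$ are simultaneously nonnegative on at least half of the selections. Taking $\omega$ uniform on those selections is a contradiction. ■

The next proof multiplies by a parity and projects onto a small subspace. Sheshadri (2026) uses this device to obtain exact zeros, and it is related to the rank method of Pitassi and Robere (2017). Here it bounds every error relative to the pseudo-measure of the term that causes it.

We also use hypercontractivity (O'Donnell 2014, Chapter 9): a polynomial $P$ of degree $j$ in independent uniform signs satisfies $\|P\|_q\le(q-1)^{j/2}\|P\|_2$ for $q\ge2$.

**Lemma 3** *Let $m$ be sufficiently large, with $m\ge n^8$ and $n\ge9\rho$. Suppose $f(y(\xi))=\tau+\sum_ta_t(\xi)b_t(y)$, with $\tau,a_t,b_t\ge0$ and at most $m^{\rho/2}/2$ terms. Then $\tau\Phi(1)\le2\Phi(f)$ for every pseudo-measure $\Phi$ of degree $9\rho$.*

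**Proof:** Multiply the factorization by the distribution $\omega$ of Lemma 2, which is itself spread with empty core. We obtain

$$
\omega(\xi)f(y(\xi))=\sum_p\beta_p(y)\mu_p(\xi). \tag{3}
$$

Here $\beta_p\ge0$, each $\mu_p$ is spread and does not depend on $y$, and one term is $\tau\omega$. The number of terms is at most $1+\frac12m^{\rho/2}(nm+1)^\rho\le m^{2\rho}$. Let $I_p$ be the domain of the core of $\mu_p$.

*Choosing a marking.* Put $\chi_S(z)=\prod_{u\in S}(-1)^{z_u}$. For $S$ disjoint from $I_p$, let $e_p(S)=\mathbb E_{\xi\sim\mu_p}\chi_S(y(\xi))$. For uniformly random $y$, this is a polynomial of degree $|S|$ in independent signs. Its squared $L_2$ norm is the collision probability of $\xi_S$, which is at most $m^{-|S|/2}$.

Take $q=2\rho\log m+2$. Since $\rho\le n\le m^{1/8}$, hypercontractivity gives

$$
\Big\|\sum_{S\ne\emptyset}|e_p(S)|\Big\|_q\le(1+\sqrt q\,m^{-1/4})^n-1\le\frac1{16}.
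$$

By Markov's inequality and a union bound, with probability at least $3/4$,

$$
\sum_{S\neq\emptyset}|e_p(S)|\le\frac18\quad\text{for all }p. \tag{4}
$$

Let $\mathcal U$ be the span of all products $\mu_p\psi$ in which $\psi$ depends on at most $n-8\rho$ coordinates of $\xi$. Then

$$
\dim\mathcal U\le m^{2\rho}n^{8\rho}m^{n-8\rho}\le m^{n-5\rho}.
$$

Let $\Pi$ be the orthogonal projection onto $\mathcal U$, for the inner product that sums over $\xi$. The vector $\pi_y(\xi)=\chi_G(y(\xi))$ has identity second-moment matrix, so $\mathbb E_y\|\Pi\pi_y\|^2=\dim\mathcal U$. We can therefore fix $y$ satisfying both (eq. 4) and

$$
\|\Pi\pi_y\|^2\le2m^{n-5\rho}. \tag{5}
$$

*Low-degree parts.* Let $\varphi_p$ be the indicator of the pattern that $y$ assigns to the core of $\mu_p$. Thus $\varphi_p(y(\xi))=1$ on the support of $\mu_p$. Put

$$
W=\sum_p\beta_p\Phi(\varphi_p)\ge\tau\Phi(1).
$$

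For $\varphi=f$ or $\varphi=\varphi_p$, define

$$
\underline\varphi=\sum_{|S|<8\rho}\Phi(\varphi\chi_S)\chi_S .
$$

For these $S$, both $\varphi(1+\chi_S)$ and $\varphi(1-\chi_S)$ are nonnegative combinations of indicators of patterns of size at most $9\rho$. Hence $|\Phi(\varphi\chi_S)|\le\Phi(\varphi)$, and $|\underline\varphi|\le m^\rho\Phi(\varphi)$ everywhere. We estimate in two ways the sum over $\xi$ of

$$
H(\xi)=\sum_p\beta_p\mu_p(\xi)\,\underline{\varphi_p}(y(\xi))-\omega(\xi)\,\underline f(y(\xi)).
$$

*Lower estimate.* For term $p$, split $S$ into $S_1=S\cap I_p$ and $S_2=S\setminus I_p$. The character $\chi_{S_1}$ is constant where $\varphi_p=1$, so

$$
\Phi(\varphi_p\chi_S)\,\mathbb E_{\mu_p}\chi_S(y(\xi))=\Phi(\varphi_p\chi_{S_2})\,e_p(S_2).
$$

For each $S_1$, the sum over $S_2$ is at least $\frac78\Phi(\varphi_p)$ by (eq. 4). Likewise $\mathbb E_\omega\underline f(y(\xi))\le\frac98\Phi(f)$. Therefore

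$$
\sum_\xi H(\xi)\ge\tfrac78W-\tfrac98\Phi(f).
$$

*Upper estimate.* Extend $\Phi$ linearly to all functions on the cube, and write $\Phi(\varphi)=\mathbb E_z[\Psi(z)\varphi(z)]$ for uniform $z$. Then $\underline\varphi$ is the part of $\Psi\varphi$ of degree below $8\rho$.

Multiplying (eq. 3) by $\Psi(y(\xi))$ shows that $H$ is unchanged when every $\underline\varphi$ is replaced by $\underline\varphi-\Psi\varphi$. The polynomial $\chi_G\cdot(\underline\varphi-\Psi\varphi)$ has degree at most $n-8\rho$. Consequently the pointwise product $\pi_yH$ lies in $\mathcal U$.

Condition 3 gives $|H|\le m^{2\rho-n}(W+\Phi(f))$. By (eq. 5),

$$
\sum_\xi H(\xi)=\langle\Pi\pi_y,\pi_yH\rangle\le\sqrt2\,m^{-\rho/2}(W+\Phi(f))\le\tfrac18(W+\Phi(f)).
$$

The two estimates give $W\le\frac53\Phi(f)$. ■

From now on $N$ is large, $r$ is a positive integer, and

$$
m=\lfloor N^{1/4}\rfloor,\qquad\rho=9r,\qquad d=81r.
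$$

If $d\le n\le N^{1/40}$, the retry mission has size at most $N$, and $N^r+1\le m^{\rho/2}/2$. Lemmas 1 and 3 then give

$$
M(Q)\ge\frac1\tau\ge\frac{\Phi(1)}{2\Phi(f)} \tag{6}
$$

for every relaxation $Q$ of size at most $N^r$ and every pseudo-measure $\Phi$ of degree $d$ with $\Phi(1)>0$.

## Lower Bounds

It remains to construct graphs and pseudo-measures with $\Phi(f)$ small. Both constructions stack many gadgets, following the idea of Göös *et al.* (2022).

The graphs have parameters $g$, $h$, and $L$. Put $w=2^h$, and take sets $P_1,\dots,P_{L+1}$ of $w$ nodes each, called *ports*. For $\ell\le L$, each port in $P_\ell$ is the root of its own complete binary tree of depth $g+h$. The $2^g$ nodes at depth $g$ are *gates*. The $w$ leaves below each gate are identified bijectively with $P_{\ell+1}$.

The *tree* of a port means its non-leaf nodes, and the tree of a sink is the sink itself. The *branch* of a gate consists of the gate and its descendants within that tree. *Stage* $\ell$ is the union of the trees of $P_\ell$. The root $u_0$ is a port in $P_1$. Thus $D=L(g+h)$ and $n\le L2^gw^2+w$.

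We specify a functional by its values $\Phi\langle S\rangle=\Phi[\emptyset,S]$ for $|S|\le d$. These can be chosen freely, and they determine

$$
\Phi[T,U]=\sum_{S\subseteq T}(-1)^{|S|}\Phi\langle U\cup S\rangle. \tag{7}
$$

### Compact Formulations

Each stage multiplies the horizon by about $2^{g+h}$. When $h$ is much smaller than $g$, we can recover nearly all of this factor.

**Theorem 1** *There are constants $c,C>0$ such that, for all large $N$ and all integers $1\le r\le c\log N/\log\log N$, there is a retry mission of size at most $N$ with $X\ge2^{N^c}$ for which every relaxation of size at most $N^r$ satisfies*

$$
M(Q)\ge X^{\,1-Cr\log\log N/\log N}.
$$

**Proof:** Set $g=\lfloor(\log N)/200\rfloor$, $h=2d+\lceil\log g\rceil$, $L=2^g$, and $\varepsilon=g^{-4}$. For small $c$ we have $h\le g$, so (eq. 6) applies.

We need an elementary fact. If $j$ nodes of a complete binary tree leave some root-to-leaf path untouched, they leave at least a $2^{-j}$ fraction of these paths untouched. For $j\ge1$, either one subtree of the root contains none of the nodes, or both contain at most $j-1$ and induction applies.

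Say that $S$ *blocks* a node if every path from that node to a sink meets $S$, endpoints included. A port is *clear* of $S$ if its tree misses $S$. For $|S|\le d$, every stage has a clear port, so no clear port is blocked.

Whether such an $S$ blocks a gate depends only on the part of $S$ in the gate's branch. Indeed, if one path crosses the branch avoiding $S$, then at least $2^{-d}w>d$ ports of the next stage can be reached in this way, and one of them is clear.

*The functionals.* For $1\le\ell\le L+1$, define a random set $A$ as follows. Delete each node of the stages before $\ell$, and each port of $P_\ell$, independently with probability $\varepsilon$. Put into $A$ every node from which a path of undeleted nodes leads to $P_\ell$. If $\ell\le L$, also choose an independent uniform gate in the tree of each undeleted port of $P_\ell$, and add the path from the port to that gate. Define

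$$
\Phi_A\langle S\rangle=\mathbf 1\{u_0\in A\text{ and }S\text{ blocks no node of }A\},\qquad\Phi_\ell=\mathbb E\,\Phi_A .
$$

Every node of $A$ has a path inside $A$ to a chosen gate, or to a sink if $\ell=L+1$. So $S$ blocks no node of $A$ exactly when it misses $A$ and blocks no chosen gate. We establish four properties for patterns of size at most $d$.

**(a)** *If $U$ blocks a node of $T\cup\{u_0\}$, then $\Phi_\ell[T,U]=0$.*

If $U$ blocks $u_0$, all terms in (eq. 7) vanish. If it blocks $t\in T$, adding $t$ to a superset of $U$ blocks nothing new, so the terms cancel in pairs.

**(b)** *If $T$ meets a stage after $\ell$, then $\Phi_\ell[T,U]=0$.*

The value $\Phi_A\langle S\rangle$ does not depend on the nodes of $S$ in those stages, so again the terms cancel.

**(c)** *With $\delta=4^d2^{-g}$,*

$$
\Phi_\ell[T,U]\ge\Pr[T\cup\{u_0\}\subseteq A,\ U\cap A=\emptyset]-\delta .
$$

*For $\ell=L+1$, the left side equals the probability.*

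If $T\cup U$ misses the chosen branches, then $\Phi_A[T,U]$ is the indicator of the displayed event. It meets them with probability at most $d2^{-g}$, and always $|\Phi_A[T,U]|\le2^d$. The error is thus at most $d(2^d+1)2^{-g}\le\delta$.

**(d)** *If $U$ blocks no node of $T\cup\{u_0\}$ and $T$ lies in the stages before $\ell$, the probability in* (c) *is at least $\kappa=\varepsilon^d2^{-d-1}$.*

For each $t\in T\cup\{u_0\}$, fix a path to a sink that avoids $U$. Let $\gamma_t$ be its prefix up to the first port that is clear of $U$ or lies in $P_\ell$. At most $d$ ports are not clear, so $\gamma_t$ has at most $(d+1)(g+h)+1$ nodes.

Let $U'$ consist of the deletable nodes of $U$, together with the non-clear ports of $P_\ell$ that lie on no $\gamma_t$. Then $|U'|\le d$. Condition on the deletion of $U'$, which has probability at least $\varepsilon^d$. This affects neither the paths $\gamma_t$ nor the trees of clear ports.

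Expose the other deletions stage by stage, from $P_\ell$ back to $P_1$. Call a port *good* if it is clear and belongs to $A$. If $j=\ell$, or if $P_{j+1}$ has a good port, the clear ports of $P_j$ are independently good with probability at least $1-\varepsilon(g+h)\ge1/2$. Hence the probability that some $\gamma_t$ has a deleted node or ends outside $A$ is at most

$$
(L+1)2^{d-w}+\varepsilon(d+1)\big((d+2)(g+h)+1\big)\le\tfrac12 .
$$

Here we used $w\ge4^dg$ and $d,h\le g$. Outside this event, $T\cup\{u_0\}\subseteq A$.

Finally, let $\ell\le L$. Every undeleted non-clear port of $P_\ell$ lies on some $\gamma_t$, so it has a path to a gate avoiding $U$. By the fact about binary trees, the random paths in stage $\ell$ all avoid $U$ with probability at least $2^{-d}$. This proves (d).

*Stacking the stages.* Put

$$
\theta=2\delta/\kappa=2^{-g+O(d\log g)},\qquad\Phi=\sum_{\ell=1}^{L+1}\theta^{\ell-1}\Phi_\ell .
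$$

For small $c$ we have $\theta\le1$, that is, $\delta\le\kappa/2$.

Patterns covered by (a) have value zero. For any other pattern, let $j$ be the last stage that meets $T$, with $j=0$ if $T$ is empty. Then $\Phi_\ell[T,U]$ is zero for $\ell<j$, at least $-\delta$ for $\ell=j$, and at least $\kappa/2$ for $\ell>j$. Term $j$ can be negative only if $j\le L$, and term $j+1$ then compensates for it. So $\Phi$ is a pseudo-measure.

We have $\Phi(1)\ge\Phi_1(1)=1-\varepsilon$. By (a), only the sink terms contribute to $\Phi(f)$. By (b) and (c), they contribute at most $w\theta^L$. Now (eq. 6) and (eq. 2) give

$$
\log M(Q)\ge L\big(g-O(d\log g)\big),\qquad L\le\log X\le L\big(g+O(d\log g)\big),
$$

which proves the theorem. ■

Taking $r=\lceil\log\log N\rceil$ gives a single family on which all polynomial-size relaxations have $M\ge X^{1-o(1)}$. This matches Proposition 1.

### Larger Formulations

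For larger $r$, the loss of $2^{O(d\log g)}$ per stage is too great. A different pseudo-measure makes a gain in every $d+1$ stages instead.

**Theorem 2** *There is a constant $c>0$ such that, for all large $N$ and all integers $1\le r\le N^c$, there is a retry mission of size at most $N$ for which every relaxation of size at most $N^r$ satisfies*

$$
M(Q)\ge\max\{X^{c/r},\,2^{N^c}\}.
$$

**Proof:** Take $g=0$, $h=\lfloor(\log N)/200\rfloor$, and $L=(d+1)w$. For small $c$ we have $32d\le\sqrt w$, and (eq. 6) applies. Group the stages into $w$ consecutive *blocks* of $d+1$ stages, and let the sinks form block $w+1$. An *entrance* of a block is a port of its first stage.

*The functionals.* Fix entrances $p$ of block $j\le w$ and $p'$ of block $j+1$. A random path from $p$ to $p'$ picks an independent uniform port in each intermediate stage. Let $e_j(S\mid p,p')$ be the probability that it avoids the nodes of $S$ in block $j$.

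A path is *free* if $p$ is also uniform. Write $e_j(S\mid p')$ for the corresponding probability. Each node of block $j$ lies on a free path with probability at most $1/w$, so $e_j(S\mid p')\ge1-d/w$. With $\Lambda=w/d$, define

$$
\Omega_j\langle S\rangle=\frac{e_j(S\mid p,p')}{e_j(S\mid p')},\qquad
\Gamma_j\langle S\rangle=\frac{e_j(S\mid p,p')}{1+\Lambda\big(1-e_j(S\mid p')\big)} .
$$

Some stage of the block contains no node of $S$. The parts of the path before and after that stage are independent. Their distributions depend only on $p$ and only on $p'$, respectively. Hence $\Omega_j$ does not depend on $p'$.

Let $p_1=u_0$, and let $p_2,\dots,p_{w+1}$ be independent uniform entrances of their blocks. Evaluate $\Omega_j$ and $\Gamma_j$ at $(p_j,p_{j+1})$, and put $\Omega_{w+1}\langle S\rangle=\mathbf 1\{p_{w+1}\notin S\}$. Define

$$
\Phi_j\langle S\rangle=\mathbb E\big[\Gamma_1\langle S\rangle\cdots\Gamma_{j-1}\langle S\rangle\,\Omega_j\langle S\rangle\big],\qquad
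\theta=\frac{32}\Lambda,\qquad\Phi=\sum_{j=1}^{w+1}\theta^{j-1}\Phi_j .
$$

*Positivity.* First consider a pattern $(T,U)$ inside block $j\le w$. Let $\eta\le d/w$ be the probability that a free path meets $T\cup U$. For $S\subseteq T\cup U$ we can write $e_j(S\mid p')=1-\eta+\eta\tilde e(S)$, where $\tilde e(S)$ is the probability of avoiding $S$ given that the path meets $T\cup U$.

Take the union of a random path from $p$ and $k$ independent free paths conditioned in this way. Let $q_k$ be the probability that this union contains $T$ and misses $U$. Expanding in powers of $\tilde e$ and using (eq. 7) gives

$$
\Omega_j[T,U]=\sum_{k\ge0}\frac{(-\eta)^k}{(1-\eta)^{k+1}}\,q_k,\qquad
\Gamma_j[T,U]=\sum_{k\ge0}\frac{(\Lambda\eta)^k}{(1+\Lambda\eta)^{k+1}}\,q_k .
$$

If $\eta=0$, only $k=0$ occurs. Otherwise, for $k\ge1$, the first coefficient is at most $4^{k+1}/\Lambda^k\le16/\Lambda$ times the second in absolute value. Thus

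$$
\Gamma_j[T,U]\ge0,\qquad\Omega_j[T,U]\ge-\frac{16}\Lambda\,\Gamma_j[T,U]. \tag{8}
$$

Now take any pattern of size at most $d$, and let $j$ be the last block that meets $T$, with $j=0$ if $T$ is empty. For fixed entrances, its value under each functional factors over the blocks. So $\Phi_i[T,U]$ is zero for $i<j$, and it is nonnegative for $i>j$ and for $i=w+1$.

Suppose $1\le j\le w$, and apply (eq. 8) to the part of the pattern in block $j$. Multiply by the nonnegative factors of the earlier blocks and by $\Omega_{j+1}\langle U\rangle$, and take expectations. The last factor is nonnegative and depends only on $p_{j+1}$, on which $\Omega_j$ does not depend. Its mean is 1 if $j<w$, and at least $1/2$ if $j=w$. We obtain $\Phi_j[T,U]\ge-\theta\,\Phi_{j+1}[T,U]$. So $\Phi$ is a pseudo-measure, and $\Phi(1)\ge1$.

*The value on $f$.* The root term vanishes because the first path starts at $u_0$. The term of a non-sink $u$ in block $i$ has value $\Phi_j\langle\{u',u''\}\rangle-\Phi_j\langle\{u,u',u''\}\rangle$. This is clearly zero if $i>j$. For $i\le j$ it is zero in each of the following cases.

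- The children of $u$ lie in block $i$. Then every path through $u$ already meets $\{u',u''\}$ in that block.
- The children are entrances and $i=j$. Then $\Omega_j=1$ on both sets, since both miss the first stage of block $j$.
- The children are entrances and $i<j$. If $p_{i+1}$ is one of them, the factor of block $i+1$ vanishes on both sets. Otherwise no path to $p_{i+1}$ passes through $u$.

The sink terms vanish for $j\le w$ and sum to 1 for $j=w+1$. Hence $\Phi(f)=\theta^w\le2^{-hw/2}$, and (eq. 6) gives $\log M(Q)\ge hw/2-1$. By (eq. 2), $\log X=O(dhw)$, and both bounds follow. ■

## Discussion

### Consequences for Solvers

Both proofs bound the quantity $\tau$ of Lemma 1. They thus produce a bundle $B$ with $V(B)<0.01$ and a point $(\Delta,1)\in Q$ with $\Delta(K\setminus B)=\tau$. For compact formulations of the missions in Theorem 1, $\tau\le X^{-1+o(1)}$.

Suppose that indicators can be raised without losing feasibility, as in (eq. 1). Raising those in $B$ to 1 gives a point of value 1 whose indicators are within $\tau$ of $\mathbf 1_B$. A solver that tests only these indicators for integrality therefore needs an exponentially small tolerance.

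A second consequence holds even for formulations with further integer variables. Give weight 1 to each resource outside $B$ and weight 0 to the others. The relaxation reports certain success at capacity $\tau$, while the true optimum stays below 0.01 at every capacity less than 1.

### Limits of the Construction

For retry missions, the size threshold in Theorem 1 is nearly the right one.

**Theorem 3** *For every retry mission of size at most $N$ and every integer $r\ge1$, there is a relaxation of size $N^{O(r)}$ with $M\le N^{O(1)}X^{O((\log N)/r)}$.*

**Proof:** Call the base or a site *safe* for $B$ if the agent can reach the test from it with certainty. If the base is unsafe, marking the unsafe sites gives $B\subseteq B_y$, so $V(B)\le2^{-7}$.

Take the base and the sites in layers $r,2r,\dots$ as *checkpoints*. The safety of checkpoint $i$ is given by a monotone formula $\phi_i$ of size $N^{O(r)}$. Its inputs are the resource indicators and the safety bits of the next layer of checkpoints, if there is one.

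We convert formulas to polytopes in a known way (see Fiorini, Huynh, & Weltge 2021). A variable becomes the face of the unit cube on which it equals 1. AND becomes intersection, and OR becomes the convex hull of the union. The standard disjunctive formulation describes the resulting polytope $P(\phi_i)$ with $N^{O(r)}$ inequalities. By induction on the formula, $P(\phi_i)$ contains all satisfying assignments. Also, for any falsifying assignment, the coordinates where that assignment is zero sum to at least 1 throughout $P(\phi_i)$.

Introduce a variable $\lambda_i\in[0,1]$ for each checkpoint. Require that the inputs of $\phi_i$, read from $(\Delta,\lambda)$, dominate a point of $\lambda_iP(\phi_i)$. This condition is linear after homogenization. Add $v\le2^{-7}+\lambda_{\rm base}$. Setting $\lambda$ to the safety bits shows that this is a relaxation.

Fix $B$. At each unsafe checkpoint, $\lambda_i$ is at most $\Delta(K\setminus B)$ plus the sum of $\lambda$ over the next unsafe checkpoints. If the base is unsafe, induction gives $\lambda_{\rm base}\le(N+1)^{D/r+2}\Delta(K\setminus B)$. If it is safe, then $V(B)=1$ and $v<V(B)+1/2$. Hence $M\le3(N+1)^{D/r+2}$, and (eq. 2) completes the proof. ■

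Intersecting this relaxation with (eq. 1) makes it exact at integer points. Size $N^{O(\log N)}$ therefore suffices to reduce the constant of a retry mission to $N^{O(1)}\sqrt X$. For this class, the range of $r$ in Theorem 1 is optimal up to a factor $O(\log\log N)$, and the exponent $c/r$ in Theorem 2 is optimal up to a factor $O(\log N)$.

## Conclusions and Future Work

We have shown that the horizon constant of Dolgov and Durfee is optimal in the worst case, up to a factor $X^{o(1)}$, among all polynomial-size linear formulations. This holds for a single agent, fair coin tosses, and at most one resource per action. Cuts generated on demand, as in Proposition 2, can thus achieve something that no compact formulation fixed in advance can.

Two questions remain open. We have proved Theorem 3 only for retry missions, and we do not know whether quasi-polynomial size reduces the constant for every mission. Our lower bounds also rely on polyhedral duality, and they leave open whether compact semidefinite relaxations can do better.
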